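# Existence of feedback strong Stackelberg equilibrium is highly undecidable in three-state stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the equilibria defined by the Stackelberg dynamic programming operator in finite two-player discounted stochastic games. The leader commits to a mixed action one period at a time, and ties are broken in her favor. With a myopic follower, a stationary equilibrium always exists. We show that for every positive discount factor of the follower, the operator of a game with $k+1$ states can act on his values as any piecewise rational map from $[-1,1]^k$ to $[-\frac14,\frac14]^k$. We deduce that, when the number of actions is unrestricted, convergence of value iteration is undecidable with two states. With three states, existence of a cyclic equilibrium is equivalent to the halting problem, existence of a feedback equilibrium is $\Sigma^1_1$-complete, and the games that have one can form a non-Borel set. These games rely on exact ties, but polynomial maps are approximated on open sets of games. Finally, every game has a stationary equilibrium if the tie-breaking rule is left free and the leader may randomize between two announcements.**

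## I. Introduction

This paper asks when a stochastic game has a strong Stackelberg equilibrium (SSE) in feedback policies, and whether dynamic programming finds it. We consider infinite-horizon games

$$\mathcal G=(\mathcal S,\mathcal A,\mathcal B,Q,r_A,r_B,\beta_A,\beta_B).$$

The set of states $\mathcal S$ and the action sets $\mathcal A_s,\mathcal B_s$ are finite. In state $s$ the leader, player A, announces a mixed action $f\in\mathbb P(\mathcal A_s)$, and the follower, player B, replies with $b\in\mathcal B_s$. An action $a$ is then drawn from $f$, player $i$ receives $r_i^{ab}(s)$, and the next state has law $Q^{ab}(\cdot|s)$. The discount factors $\beta_A,\beta_B$ lie in $[0,1)$.

Given continuation values $v=(v_A,v_B)$, the *stage game* $(s,v)$ has payoffs

$$h_i(f,b)=\sum_{a}f(a)\Big[r_i^{ab}(s)+\beta_i\sum_{s'}Q^{ab}(s'|s)\,v_i(s')\Big],\qquad i=A,B. \tag{1}$$

An SSE of the stage game is a pair $(f,b)$ that maximizes $h_A$ among the pairs in which $b$ maximizes $h_B(f,\cdot)$. Choosing one in every state gives a new vector of payoffs, and $T(v)$ is the set of vectors obtained in this way. *Value iteration* applies $T$ repeatedly, starting from $0$.

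A pair of feedback policies $(f_t(s),b_t(s))_{t\ge0}$ has expected discounted payoffs $v^t$ from each period $t$ on. It is a *feedback SSE* if every $(f_t(s),b_t(s))$ is an SSE of the stage game $(s,v^{t+1})$. It is *cyclic* if it is periodic in $t$, and *stationary* if it is constant. This is the infinite-horizon form of the feedback solution in [4], and stationary SSE in this sense are the fixed point equilibria of [2]. Commitment to an entire policy at time $0$ is a different concept, which we do not study.

For zero-sum games, Shapley [3] proved that dynamic programming is a contraction. Bucarey, Ordóñez, Della Vecchia and Jean-Marie [1] obtain a contraction on the leader's values when the follower's best response ignores $v_B$, for instance when $\beta_B=0$. They report that contraction fails in general, modify value iteration to detect non-convergence, and propose to study the existence of cyclic equilibria. In [2] they give further classes with a stationary equilibrium, and examples without one. Cycles of value iteration were exhibited earlier for general-sum games in [5]. Fixed points and finite-time behavior of Stackelberg operators are analyzed in [6] and [7].

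For commitment to an entire policy, NP-hardness results appear in [8] and [9]. Existence of Nash equilibria *with constrained payoffs* is undecidable in multiplayer stochastic games with $\omega$-regular objectives [10]. We know of no published undecidability result for the unconstrained existence questions above.

Our results hold for each fixed $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$. In decision problems the discount factors and all other data are rational, and the action sets are part of the input. The main theorem classifies the three existence problems.

| Policies | Existence of an SSE | States used for hardness |
|---|---|---|
| Stationary | $\exists\mathbb R$-complete | part of the input |
| Cyclic | $\Sigma^0_1$-complete | 3 |
| Feedback | $\Sigma^1_1$-complete | 3 |

Here $\exists\mathbb R$ is the class of the existential theory of the reals, and $\Sigma^0_1$ is that of the halting problem. A $\Sigma^1_1$-complete problem remains undecidable with an oracle for all true statements of first-order arithmetic. By contrast, the answer to all three problems is always yes when $\beta_B=0$ [1]. We also prove the following.

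- Every piecewise rational map from $[-1,1]^k$ to $[-\frac14,\frac14]^k$ is the follower's part of $T$ in some game (Theorem II.2).
- Convergence of value iteration is undecidable for two-state games, even if a stationary SSE is known to exist (Theorem II.4).
- On a line segment of three-state games, those with a feedback SSE form a non-Borel set (Theorem II.7).
- Polynomial maps are approximated on open sets of games (Theorem III.1), and a weaker notion of stationary equilibrium exists in every game (Theorem III.2).

Theorem II.2 is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [11]. Its proof uses the linear programs of [12] and a disjunctive formulation as in [13]. Evaluating a circuit by a linear program inside a game, as in Theorem III.1, is an idea of Mehta [14]. The coding of machines by prime powers is due to Minsky and Conway [15], [16]. Keeping a copy of the code in a fractional part follows the one-dimensional simulations of [17]. Obtaining $\Sigma^1_1$-hardness by forcing an event to recur goes back to Harel [18].

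## II. Constructions and main results

### A. Stackelberg operator with a non-myopic follower

**Lemma II.1.** *The payoff sequences of feedback SSE are exactly the bounded sequences with $v^t\in T(v^{t+1})$ for all $t\ge0$. A stationary (cyclic) SSE exists if and only if some such sequence is constant (periodic).*

*Proof.* Necessity follows from the definitions. Conversely, given such a sequence, choose stage equilibria that produce $v^t$ from $v^{t+1}$, making the same choice whenever this pair of vectors is the same. The payoffs $\tilde v^t$ of the resulting policies satisfy
$$\|\tilde v_i^t-v_i^t\|_\infty\le\beta_i\|\tilde v_i^{t+1}-v_i^{t+1}\|_\infty .$$
Both sequences are bounded, so they coincide. ∎

A map is *piecewise rational* if its domain has a finite partition into semialgebraic sets, on each of which every coordinate is a quotient of polynomials with nonvanishing denominator. No continuity is required, and the class is closed under composition. In any game $T$ has a piecewise rational selection, because a stage SSE can be found among the basic solutions of finitely many linear programs with coefficients affine in $v$ [12]. The next theorem is a converse for the follower's values.

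A *backward orbit* of a map $F$ is a sequence with $\theta^t=F(\theta^{t+1})$ for all $t\geq 0$. For states $\{0,\dots,k\}$, put
$$V=\{v:\ v_A(0)=v_B(0)=0,\ \|v_A\|_\infty\le2,\ \|v_B\|_\infty\le1\}.$$

**Theorem II.2.** *Let $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$, and let $F:[-1,1]^k\to[-\frac14,\frac14]^k$ be piecewise rational. There is a game $\mathcal G_F$ with states $\{0,\dots,k\}$ and the following properties.*

a) *$V$ contains the payoffs of every pair of policies, and $T(V)\subseteq V$.*

b) *For $v\in V$ and $\theta=(v_B(1),\dots,v_B(k))$, the set $T(v)$ is a single point $v'$, with*
$$v'_B(i)=F_i(\theta),\qquad v'_A(i)=\rho(\theta)+\beta_Aq\sum_{j=1}^kv_A(j)\qquad(1\le i\le k). \tag{2}$$
*Here $\rho$ takes values in $[0,1]$ and $0<kq\le\frac18$.*

c) *The follower's payoff sequences in feedback SSE are exactly the backward orbits of $F$. A stationary (cyclic) SSE exists if and only if $F$ has a fixed (periodic) point.*

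*If $\beta_B$ and the coefficients describing $F$ are rational, then the rewards and transitions of $\mathcal G_F$ are rational and can be computed from them.*

*Proof.* The leader's mixed action will encode a claimed computation of $F_i(\theta)$. The follower may accept it or challenge one step.

*Step 1: a linear system.* Choose polynomials $p_1,\dots,p_m$, with $m\ge1$, whose signs determine the pieces of $F$. On the points of the cube with sign vector $\sigma\in\{-1,0,1\}^m$, write $F_i=P_{i\sigma}/D_{i\sigma}$ with $D_{i\sigma}\ne0$. If $\sigma$ does not occur, put $P_{i\sigma}=0$ and $D_{i\sigma}=1$. Let $d\ge1$ bound the degrees of all these polynomials.

Introduce variables $z_\mu$ and $w_\mu$ for every monomial $\mu$ in $\theta$ of degree at most $d$, including $\mu=1$. Collect them in $\xi=(z,w)\in\mathbb R^N$. For a polynomial $P=\sum c_\mu\mu$, write $P[z]=\sum c_\mu z_\mu$, and similarly $P[w]$. The system $S_{i\sigma}$ is
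$$\begin{aligned}
&z_1=1,\qquad z_{\theta_j\mu}=\theta_jz_\mu,\qquad w_{\theta_j\mu}=\theta_jw_\mu\qquad(\deg\mu<d,\ 1\le j\le k),\\
&p_l[z]=0\ \text{ if }\sigma_l=0,\qquad \sigma_l\,p_l[z]\ge0\ \text{ if }\sigma_l\neq0,\\
&D_{i\sigma}[w]=4P_{i\sigma}[z].
\end{aligned}\tag{3}$$

Fix $\theta\in[-1,1]^k$, and let $\sigma^*$ be its sign vector. The first line of (3) says that $z_\mu=\mu(\theta)$ and $w_\mu=w_1\mu(\theta)$. The second line then forces $\sigma_l=\sigma_l^*$ whenever $\sigma^*_l\ne0$. Consequently:

(i) if $S_{i\sigma}$ has a solution and $\sigma\ne\sigma^*$, then $\sigma$ has fewer zero entries than $\sigma^*$;

(ii) $S_{i\sigma^*}$ has exactly one solution, which has $w_1=4F_i(\theta)$ and lies in $[-1,1]^N$.

Writing each equation as two inequalities turns $S_{i\sigma}$ into a list of constraints
$$L(\xi,\theta)=L_0(\xi)+\sum_{j=1}^k\theta_jL_j(\xi)\le0,$$
with $L_0,\dots,L_k$ affine.

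*Step 2: the game.* Let $X$ consist of the vectors $\xi$ with $w_1=\pm1$ and exactly one other nonzero coordinate, equal to $\pm N$. Its convex hull contains $[-1,1]^N$. Put
$$q=\frac1{8kN},\qquad e(\xi)=\frac{w_1}4-\beta_Bq\sum_{j=1}^kz_{\theta_j}.$$
Choose $\delta>0$ such that $\delta|L_j(\xi)|\le\beta_Bq$ for all constraints $L$, all $0\le j\le k$ and all $\xi\in X$.

State $0$ is absorbing, with one action per player and zero rewards. In state $i\ge1$, the leader's actions are the pairs $a=(\sigma,\xi)$ with $\xi\in X$. The follower has an action $\star$, meaning *accept*, and a *challenge* $(\sigma,L)$ for each $\sigma$ and each constraint $L$ of $S_{i\sigma}$.

If $a=(\sigma,\xi)$ and $b=(\sigma,L)$ carry the same $\sigma$, set
$$r_B^{ab}(i)=e(\xi)+\delta L_0(\xi),\qquad Q^{ab}(j|i)=q+\frac{\delta}{\beta_B}L_j(\xi)\quad(1\le j\le k). \tag{4}$$
In every other case set $r_B^{ab}(i)=e(\xi)$ and $Q^{ab}(j|i)=q$. The remaining probability goes to state $0$. The leader receives $-1$ after any challenge. After $\star$ she receives $n(\sigma)/m$, where $n(\sigma)$ is the number of zero entries of $\sigma$.

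For $j\geq1$ we have $0\le Q^{ab}(j|i)\le2q$, so the probability of avoiding state $0$ is at most $\frac14$. Also $|e|\le\frac38$ on $X$, so $|r_B|\le\frac12$, and $|r_A|\le1$. Hence (1) maps $V$ into $V$ for every choice of actions. Since $V$ is closed and contains $0$, part a) follows.

*Step 3: the stage game.* Let $v\in V$. For a mixed action $f$, let $f(\sigma)$ be the probability of the label $\sigma$, and let $\xi^\sigma$ be the conditional mean of $\xi$ given $\sigma$. By (1) and (4),
$$h_B(f,(\sigma,L))-h_B(f,\star)=\delta f(\sigma)\,L(\xi^\sigma,\theta), \tag{5}$$
where the right side is $0$ if $f(\sigma)=0$. Thus $\star$ is a best response exactly when $\xi^\sigma$ solves $S_{i\sigma}$ for every $\sigma$ with $f(\sigma)>0$. By (ii) and the choice of $X$, this can be achieved with $f(\sigma^*)=1$.

After a challenge, $h_A\le-1+\frac14\cdot2=-\frac12$. On the other hand,
$$h_A(f,\star)=\sum_\sigma f(\sigma)\frac{n(\sigma)}m+\beta_Aq\sum_jv_A(j)\ge-\frac14 .$$
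So every stage SSE has $b=\star$, and by (i) it has $f(\sigma^*)=1$. By (ii), the follower's payoff is
$$e(\xi^{\sigma^*})+\beta_Bq\sum_j\theta_j=F_i(\theta).$$
This proves b), with $\rho(\theta)=n(\sigma^*)/m$.

*Step 4: equilibria.* By a) and b), every feedback SSE gives a backward orbit. Conversely, given a backward orbit, put $v_A^t(0)=v_B^t(0)=0$ and
$$v_B^t(i)=\theta_i^t,\qquad v_A^t(i)=\sum_{n\ge0}(\beta_Akq)^n\rho(\theta^{t+n+1}).$$
Then $v^t\in V$ and $v^t\in T(v^{t+1})$. This sequence is constant or periodic whenever the orbit is, so Lemma II.1 gives c). ∎

If $m$ and $d$ are bounded, the construction takes polynomial time. Since $T$ is single-valued on $V$, secondary conventions such as the lowest-index rule of [1] play no role.

### B. Value function iteration

Let $\mathbb N=\{0,1,\dots\}$ and $x_n=3\cdot2^n$.

**Lemma II.3.** *From a program for a partial computable function $\varphi:\mathbb N\to\mathbb N$, one can compute disjoint semialgebraic sets $U,H\subseteq(0,\infty)$ and piecewise rational maps $\Lambda:U\to(0,\infty)$ and $\Psi:H\to(0,\infty)$, all with rational coefficients, such that:*

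a) *if $\varphi(n)$ is undefined, the $\Lambda$-orbit of $x_n+1/x_n$ stays in $U$ forever;*

b) *otherwise, this orbit stays in $U$ until it reaches a point $u\in H$, and $\Psi(u)=x_{\varphi(n)}$.*

*Proof.* Take a counter machine that computes $\varphi$ in its first counter, with the other counters empty at the start and at the end [15]. Assign distinct primes to the counters and the instructions, giving $2$ to the first counter and $3$ to the initial instruction. Code a configuration by the prime of its instruction, multiplied by each counter's prime raised to that counter's content. Codes are integers $x\ge3$, and the initial code on input $n$ is $x_n$.

Let $M$ be the product of all the primes used. The residue $j=x\bmod M$ determines the instruction and which counters are empty. Hence one step multiplies $x$ by a positive rational $c_j$ that depends only on $j$. Call $j$ *final* if its instruction is "halt", and in that case let $c_j$ be $3$ divided by the prime of that instruction. Residues that belong to no code are declared non-final, with $c_j=1$.

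Let $H$ be the union of the intervals $(j,j+1)$ over final $j\in\{0,\dots,M-1\}$. Let $U$ be the union of the other such intervals and $(M,\infty)$. For $u>M$ put $\Lambda(u)=u-M$. For $u\in(j,j+1)$ let $x'=c_j/(u-j)$. Put $\Psi(u)=x'$ if $j$ is final, and $\Lambda(u)=x'+1/x'$ if it is not.

If $x$ is a code, repeated subtraction takes $x+1/x$ to $j+1/x$, where $x'=c_jx$. The orbit therefore follows the machine step by step. At a halting code, $c_jx=x_{\varphi(n)}$. ∎

**Theorem II.4.** *Fix rational $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$. From a program one can compute a two-state game with rational data and exactly one stationary SSE payoff vector $v^*$, such that:*

a) *if the program halts on input $0$, value iteration converges to $v^*$;*

b) *otherwise, any two consecutive iterates differ by more than $\frac18$ in the sup norm.*

*Proof.* The map $\iota(u)=\frac18+\frac{u}{8(1+u)}$ is a bijection from $(0,\infty)$ onto $(\frac18,\frac14)$. Apply Lemma II.3 to the program, and define
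$$F(0)=\iota(3+\tfrac13),\qquad F(\pm\iota(u))=\mp\iota(\Lambda(u))\quad(u\in U).$$
Put $F=\frac14$ elsewhere on $[-1,1]$. The only fixed point of $F$ is $\frac14$. By Theorem II.2, $\mathcal G_F$ has exactly one stationary SSE payoff vector.

The follower's iterates are $F^n(0)$. If the program halts, they eventually equal $\frac14$, and the leader's iterates then converge by (2). Otherwise they alternate in sign and exceed $\frac18$ in absolute value from $n=1$ on. ∎

In particular, any effective test that reports non-convergence only when it occurs must miss some non-convergent two-state games.

### C. Stationary, cyclic and feedback policies

An equilibrium is a backward orbit, so it has no initial condition that we can prescribe. We must therefore exclude backward orbits made of real numbers that encode no computation. We do so with a clock that forces infinitely many restarts, and a check of the input after each restart.

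For $\alpha\in[0,1]$ let
$$\mathbb N_\alpha=\{n\in\mathbb N:\lfloor2^n\alpha\rfloor\text{ is even}\},$$
so that $\mathbb N_\alpha=\mathbb N$ when $\alpha=0$. A *$(\varphi,\alpha)$-chain* is an infinite sequence $n_0,n_1,\dots$ in $\mathbb N_\alpha$ with $\varphi(n_{t+1})=n_t$ for all $t$.

**Lemma II.5.** *Let $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$. For every partial computable $\varphi$ there are three-state games $\mathcal G_{\varphi,\alpha}$, $\alpha\in[0,1]$, such that:*

a) *$\mathcal G_{\varphi,\alpha}$ has a feedback SSE if and only if there is a $(\varphi,\alpha)$-chain;*

b) *it has a cyclic SSE if and only if there is a periodic chain;*

c) *the follower's rewards are affine in $\alpha$, and nothing else depends on $\alpha$.*

*For rational discount factors, $\mathcal G_{\varphi,0}$ has rational data and can be computed from a program for $\varphi$.*

*Proof.* Take $U,H,\Lambda,\Psi$ from Lemma II.3. Define a partial map $\Phi$ on $\{1,2,3\}\times\mathbb R^2$ by the following rules. We call the first coordinate the *phase*.

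| Rule | Point | Image | Condition |
|---|---|---|---|
| 1 | $(1,x,y)$ | $(1,x,y/2)$ | $6\le y\le x$ |
| 2 | $(1,x,3)$ | $(2,x,\alpha x/3)$ | $x\ge3$ |
| 3 | $(2,x,y)$ | $(2,x,y-2)$ | $2\le y\le x$ |
| 4 | $(2,x,y)$ | $(3,x+1/x,0)$ | $x\ge3,\ 0\le y<1$ |
| 5 | $(3,x,y)$ | $(3,\Lambda(x),y+1)$ | $x\in U,\ y\ge0$ |
| 6 | $(3,x,y)$ | $(1,\Psi(x),\Psi(x))$ | $x\in H,\ y\ge0$ |

*Step 1: forward runs.* Write $E_n=(1,x_n,x_n)$, and start $\Phi$ at $(1,x,x)$ for any real $x$. The run enters phase 2 exactly when repeated halving of $x$ reaches $3$, that is, when $x=x_n$ for some $n$. It enters with $y=2^n\alpha$, so it goes on to phase 3 exactly when $n\in\mathbb N_\alpha$. By Lemma II.3, it then reaches rule 6 exactly when $\varphi(n)$ is defined. The first use of rule 6 produces $E_{\varphi(n)}$.

*Step 2: backward orbits.* We claim that every backward orbit $\omega^t=\Phi(\omega^{t+1})$ uses rule 6 infinitely often. Otherwise the phase of $\omega^t$ is eventually nonincreasing in $t$, hence eventually constant. From then on only one of the rules 1, 3 and 5 is used.

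Under rule 1 or rule 3, $x$ is constant while $y\to+\infty$ as $t\to\infty$, which contradicts $y\le x$. Under rule 5, $y\to-\infty$, which contradicts $y\ge0$. This proves the claim.

Each use of rule 6 produces a point $(1,x,x)$. Applying Step 1 to the runs between consecutive uses gives a chain, which is periodic if the orbit is. Conversely, given a chain, concatenating the runs from $E_{n_{t+1}}$ to $E_{n_t}$ gives a backward orbit. It is periodic if the chain is.

*Step 3: a total map on the square.* Let $\kappa(x)=x/(1+|x|)$ and
$$J(c,x,y)=\Big(\frac{2c+\kappa(x)}{32},\ \frac{\kappa(y)}{32}\Big),\qquad c\in\{0,1,2,3\}.$$
This is an injection into $[-\frac14,\frac14]^2$, and both $J$ and its inverse are piecewise rational. Let $R=\{J(0,x,0):x\ge0\}$. Define $F$ on $[-1,1]^2$ by
$$F(J(\omega))=J(\Phi(\omega))\quad(\omega\in\operatorname{dom}\Phi),\qquad F(J(0,x,0))=J(0,x+1,0)\quad(x\ge0),$$
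and $F=J(0,0,0)$ at all other points.

A backward orbit of $F$ cannot lie entirely in $R$, because $x$ would decrease by one at each step. So some $\theta^{t_0}\notin R$. Every point outside $J(\operatorname{dom}\Phi)$ is mapped into $R$, and $J(\operatorname{dom}\Phi)$ is disjoint from $R$. By induction, $\theta^t\in J(\operatorname{dom}\Phi)$ for all $t>t_0$.

Thus $F$ has a backward orbit, or a periodic one, exactly when $\Phi$ does. Taking $\mathcal G_{\varphi,\alpha}=\mathcal G_F$ gives a) and b).

*Step 4: dependence on $\alpha$.* The pieces of $F$ do not depend on $\alpha$. The only formula containing $\alpha$ is the second coordinate under rule 2, namely
$$\frac{\alpha\tau}{32\,(3-3\tau+\alpha\tau)},\qquad \tau=32\theta_1-2\in[\tfrac34,1).$$
Hence $\alpha$ enters (3) only through its last line, and does so affinely. That line does not contain $\theta$, so in (4) it affects only $L_0$. One rational $\delta$ serves all $\alpha\in[0,1]$, which gives c). ∎

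We use three published facts. A *tree* is a set of finite sequences of natural numbers that is closed under prefixes.

- **(F1)** It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the closed unit ball [19].
- **(F2)** It is $\Sigma^1_1$-complete to decide whether a given primitive recursive tree has an infinite branch. Some computable tree has an infinite branch but no hyperarithmetical one (Kleene; see [20, Ch. 16]).
- **(F3)** In the space of all trees, with the product topology, those with an infinite branch form a non-Borel set [21, §27.A].

**Theorem II.6.** *Fix rational $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$, and consider finite games with rational data.*

a) *Existence of a stationary SSE is $\exists\mathbb R$-complete.*

b) *Existence of a cyclic SSE is $\Sigma^0_1$-complete. Hardness holds for three-state games that are known to have a feedback SSE.*

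c) *Existence of a feedback SSE is $\Sigma^1_1$-complete. Hardness holds for three-state games.*

*Proof.* a) The relation $v\in T(v)$ says two things in each state $s$. First, some pair $(f,b)$, with $b$ a best response to $f$, has payoffs $(v_A(s),v_B(s))$. Second, no such pair gives the leader more than $v_A(s)$. By Farkas' lemma, the second condition holds exactly when for every $b$ there are multipliers $\lambda_{b'}\ge0$ with
$$h_A(a,b)+\sum_{b'}\lambda_{b'}\big(h_B(a,b)-h_B(a,b')\big)\le v_A(s)\qquad\text{for all }a\in\mathcal A_s.$$
This gives an existential formula of polynomial size.

For hardness, let $P$ be the sum of the squares of the polynomials in (F1), and put
$$Z=\{\theta:\ 16\|\theta\|_2^2\le1,\ P(4\theta)=0\}.$$
Let $F(\theta)=\theta$ on $Z$. Outside $Z$, let $F(\theta)=(-\frac14,0,\dots,0)$ if $\theta_1\ge0$, and $F(\theta)=(\frac14,0,\dots,0)$ otherwise. The fixed points of $F$ are exactly the points of $Z$. We may take $m=3$ and $d=4$, so $\mathcal G_F$ is built in polynomial time.

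b) By Tarski's theorem, the relation $v'\in T(v)$ is a Boolean combination of polynomial inequalities computable from the game, and existence of a solution of Lemma II.1 with a given period is decidable. Trying all periods places the problem in $\Sigma^0_1$.

Given a program, let $\varphi(0)=0$ if it halts, and leave $\varphi(0)$ undefined otherwise. Leave $\varphi(1)$ undefined, and put $\varphi(n)=n-1$ for $n\ge2$. Then $1,2,3,\dots$ is always a $(\varphi,0)$-chain, and a periodic chain exists exactly when the program halts. Apply Lemma II.5.

c) By Lemma II.1, existence asserts that some bounded sequence of real vectors satisfies $v^t\in T(v^{t+1})$ for every $t$. Code the sequence by rational approximations. Boundedness and each polynomial inequality are then arithmetical properties of the code, so the assertion is $\Sigma^1_1$.

For hardness, code finite sequences computably and bijectively by the positive even integers. Given a primitive recursive tree, let $\varphi$ send the code of each non-root node to the code of its parent, and be undefined elsewhere. A $(\varphi,0)$-chain is precisely a tail of an infinite branch. Lemma II.5 and (F2) finish the proof. ∎

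By b), the least period of a cyclic SSE, when one exists, is not bounded by any computable function of the size of the game.

**Theorem II.7.** *Fix rational $\beta_A\in[0,1)$ and $\beta_B\in(0,1)$.*

a) *There is a line segment of three-state games, differing only in the follower's rewards, in which the games with a feedback SSE form a non-Borel set.*

b) *Some three-state game with rational data has a feedback SSE but no hyperarithmetical one.*

*Proof.* a) Use the coding above, and let $\varphi$ be the parent function of the tree of all finite sequences. For a tree $\mathcal T$, put
$$\alpha(\mathcal T)=\sum_{\nu\notin\mathcal T}2^{-\operatorname{code}(\nu)}.$$
This depends continuously on $\mathcal T$. Since all codes are even, the binary expansion is unambiguous, and $\operatorname{code}(\nu)\in\mathbb N_{\alpha(\mathcal T)}$ exactly when $\nu\in\mathcal T$.

By Lemma II.5, $\mathcal G_{\varphi,\alpha(\mathcal T)}$ has a feedback SSE exactly when $\mathcal T$ has an infinite branch. If the set of parameters with a feedback SSE were Borel, its preimage under $\mathcal T\mapsto\alpha(\mathcal T)$ would be Borel, contrary to (F3).

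b) Apply the reduction of Theorem II.6 c) to the second tree in (F2). The game has a feedback SSE. From any such equilibrium one can compute the payoffs $\theta^t$ to any precision. The chain extracted in Lemma II.5 is defined by comparisons of these numbers with rationals, so it is arithmetical in the equilibrium. It determines an infinite branch. A hyperarithmetical equilibrium would therefore give a hyperarithmetical branch. ∎

Part a) is independent of any model of computation. It says that existence cannot be characterized by countable conjunctions and disjunctions of inequalities between continuous functions of the data.

## III. The role of ties

The games of Section II are degenerate, since the leader can never make $\star$ the only best response. We do not claim that the undecidability results survive perturbation. We show that complicated dynamics do survive, and that relaxing the solution concept restores existence.

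### A. Open sets of games

In this subsection $\theta_i=v_B(i)-v_B(0)$. Openness refers to perturbations of all rewards and transition probabilities, including those of state $0$.

**Theorem III.1.** *Let $\beta_A\in[0,1)$, $\beta_B\in(0,1)$, $\varepsilon>0$ and $r\in\mathbb N$. Let $F:[-1,1]^k\to[-\frac14,\frac14]^k$ be polynomial. For suitable action sets there is a nonempty open set of games with $k+1$ states, in each of which the following holds along value iteration and in every feedback SSE.*

a) *Each stage game has a unique SSE. The leader can approach its payoff by mixed actions that have a unique best response.*

b) *$T$ updates $\theta$ by a rational map $\tilde F$ with $\|\tilde F-F\|_{C^r([-1,1]^k)}<\varepsilon$.*

*Proof.* We modify the construction of Theorem II.2 in each state $i\ge1$. The coordinates $\xi_1,\dots,\xi_N$ are now the $z_\mu$ with $1\le\deg\mu\le d$, in order of increasing degree, followed by $w_1$. The symbol $z_1$ stands for the constant $1$.

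For each $\mu$ choose one $\theta_j$ dividing it, and impose $z_\mu-\theta_jz_{\mu/\theta_j}\le0$. The last constraint is $w_1-4F_i[z]\le0$. The vector of left sides is
$$(L^1,\dots,L^N)^\top=C(\theta)\,(\xi-\xi^*(\theta)).$$
Here $C(\theta)$ is lower triangular with unit diagonal, and $\xi^*(\theta)\in[-1,1]^N$ has coordinates $\mu(\theta)$ and $4F_i(\theta)$.

The leader's actions are the vertices of a simplex that lies in $\{|w_1|\le\frac32\}$ and contains $[-1,1]^N$ in its interior. One with apex $(0,\dots,0,\frac32)$ and a large base in $\{w_1=-\frac32\}$ will do. We identify mixed actions with points $\xi$ of this simplex.

The follower has $\star$ and one challenge per constraint. His rewards and the transitions are defined as before, without the labels $\sigma$. Take $q$ and $\delta$ small enough that $kq\le\frac18$, $|r_B|\le\frac12$ and $0\le Q^{ab}(j|i)\le2q$ for $j\ge1$. The leader receives $-1$ after a challenge. After $\star$ she receives
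$$Y(\xi)=\tfrac12+\eta\sum_nK^{-n}\xi_n .$$
Then $Y(\xi)-Y(\xi^*)=\eta\sum_n\lambda_nL^n$, where
$$\lambda_n=K^{-n}+\sum_{n'>n}K^{-n'}\big(C(\theta)^{-1}\big)_{n'n}.$$
Choose $K$ so large that all $\lambda_n$ are positive on the cube. Then choose $\eta>0$ so that $0\le Y\le1$ on the simplex.

Let $W$ be the box defined by $|v_A(0)|,|v_B(0)|\le\frac18$, and by $|v_A(i)|\le2$ and $|v_B(i)|\le\frac78$ for $i\ge1$. On $W$ we have $\theta\in[-1,1]^k$. Every choice of actions maps $W$ into its interior, because $1+\frac18+\frac12<2$ and $\frac12+\frac18+\frac7{32}<\frac78$.

For $v\in W$, let $\Delta_n(\xi)$ be the follower's gain from challenge $n$ over $\star$. As in (5), $\Delta_n=\delta L^n$. Hence:

1. The $N$ affine functions $\Delta_n$ have independent linear parts, and their common zero is interior to the simplex.
2. Up to a constant, $h_A(\cdot,\star)$ is a combination of the $\Delta_n$ with positive coefficients.
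3. Every payoff of the leader under $\star$ exceeds every payoff under a challenge, the gap being at least $1-\frac{17}8kq$.

These are open conditions and $W$ is compact. They therefore hold throughout $W$ for all nearby games, and $W$ remains invariant. In particular $W$ contains all iterates and all equilibrium payoffs.

In a nearby game, $\star$ is a best response exactly when all $\Delta_n\le0$. By 1–3, the unique stage SSE consists of $\star$ and the common zero of the $\Delta_n$. By 1, an arbitrarily small move makes every $\Delta_n$ negative. This proves a).

The $\Delta_n$ depend on $v$ only through $\theta$. By Cramer's rule, the updated differences are rational functions of $\theta$ and of the data. Their denominators do not vanish on the cube for nearby games, and for the unperturbed game these functions equal $F_i(\theta)$. Shrinking the neighborhood gives b). ∎

Thus any feature of such a map $F$ that persists under small $C^r$ perturbations, such as a horseshoe, occurs on an open set of games.

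### B. Stationary equilibrium with lotteries

A *stationary equilibrium with lotteries* specifies, in each state $s$, a lottery over announcements $f$ and a mixed reply $\gamma_s(f)$ to every possible announcement. The follower sees which announcement is drawn. Let $v$ be the resulting payoffs. In each stage game $(s,v)$ we require that $\gamma_s(f)$ use only best responses, and that every announcement in the lottery maximize $h_A(f,\gamma_s(f))$.

Tie-breaking is now part of the equilibrium, as in [22], and the proof uses the interval of leader payoffs studied in [23]. For finite-state stopping games, Zhang and Zhou [24] prove a related existence result with a randomizing follower.

**Theorem III.2.** *Every finite two-player discounted stochastic game has a stationary equilibrium with lotteries that uses at most two announcements per state.*

*Proof.* Let $v$ range over the box $\Omega$ given by $\|v_i\|_\infty\le\|r_i\|_\infty/(1-\beta_i)$, which (1) preserves. Let $\Gamma_s(v)$ be the set of pairs $(f,g)$ in which $g$ is a mixed best response to $f$. It is compact and projects onto $\mathbb P(\mathcal A_s)$ with convex fibers, so it is connected. Put
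$$\ell_s(v)=\sup_f\ \min_{g:(f,g)\in\Gamma_s(v)}h_A(f,g).$$
For fixed $f$, a small change of $v$ creates no new pure best response. The minimum is therefore lower semicontinuous in $v$, and so is $\ell_s$. It follows that
$$K_s(v)=\{(h_A,h_B)(f,g):\ (f,g)\in\Gamma_s(v),\ h_A(f,g)\ge\ell_s(v)\}$$
has compact graph. It is nonempty, since it contains the SSE payoffs. By connectedness, its projection $I_s(v)$ on the first coordinate is an interval.

The set $Z_s=\{v\in\Omega:v_A(s)\in I_s(v)\}$ is compact. It is nonempty by Kakutani's theorem applied to the coordinate $v_A(s)$. For $v\in\Omega$, let $I'_s(v)$ be the convex hull of the numbers $y$ such that $(v'_A(s),y)\in K_s(v')$ for some point $v'$ of $Z_s$ nearest to $v$. The correspondences $I_s$ and $I'_s$ have closed graphs and nonempty compact convex values.

Kakutani's theorem gives $v$ with $v_A(s)\in I_s(v)$ and $v_B(s)\in I'_s(v)$ for all $s$. Then $v\in Z_s$, so $v$ is its own nearest point. Hence there are $(f^1,g^1),(f^2,g^2)\in\Gamma_s(v)$, both giving the leader $v_A(s)\ge\ell_s(v)$, and a lottery between them that gives the follower $v_B(s)$. If $f^1=f^2$, replace both replies by their mixture under this lottery.

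Put $\gamma_s(f^n)=g^n$ for $n=1,2$. Answer every other announcement with a best response that is worst for the leader, which gives her at most $\ell_s(v)$. The equilibrium conditions then hold in $(s,v)$. Finally, $v$ solves the policy evaluation equations of this stationary profile, so it is the profile's payoff. ∎

## IV. Conclusions and Future work

The guarantees available for a myopic follower fail at every positive value of $\beta_B$. Two states make convergence of value iteration undecidable. Three states make existence of a cyclic SSE equivalent to the halting problem, and existence of a feedback SSE $\Sigma^1_1$-complete. Sufficient conditions such as those of [1] and [2] therefore cannot be completed to an effective criterion, or even a Borel one, for the existence of a feedback SSE. Stationary play is always available with lotteries and free tie-breaking.

Three questions remain outside our results. The first is the complexity of cyclic and feedback existence with exactly two states. The second is whether the constructions can be carried out with the payoff structure of security games. The third is the complexity of computing the equilibria of Theorem III.2.
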